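# Exact-Mean Decompositions for Single-Source Unsplittable Flows: Bounded Genus and Approximate Demand Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathbf x$ be a fractional single-source flow in an acyclic digraph, with $k$ terminals and largest demand $D$. A two-sided exact-mean decomposition of radius $\rho$ writes $\mathbf x$ as a convex combination of unsplittable routings that differ from it by at most $\rho$ on every arc. It contains a cost-preserving routing for every cost vector. Nikolenko bounded the radius by the charge of a cover of the demands by divisibility chains. Kumar and Swamy proved the general bound $O(\log k)D$, and Traub, Vargas Koch, and Zenklusen proved the bound $2D$ for planar graphs. We prove one theorem that contains all three bounds up to absolute constants and goes beyond them in two directions.

First, if the support of $\mathbf x$ embeds in a surface of Euler genus $\gamma$, orientable or not, then radius $O(\log(2+\min\{k,\gamma\}))D$ suffices for arbitrary demands. The cost-preserving constant is therefore finite on every fixed surface, and it is at most $4$ on the torus.

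Second, divisibility need only hold approximately. In every acyclic digraph, demands in $[(1-\delta)D,D]$ with $0<\delta\le 1/3$ admit radius $O(1+\log k/\log(1/\delta))D$. Hence the chain-cover bound survives, up to a constant factor, relative perturbations of size $k^{-\alpha}$ for any fixed $\alpha>0$.

Whether one constant works for all graphs and all demands remains open.

## 1 Introduction

**Problem setting and current results.** We are given an acyclic digraph, a source $s$, terminals $t_1,\dots,t_k$ with positive demands $d_i$, and a fractional flow $\mathbf x$ serving them. Put $D=\max_i d_i$. We seek one path per terminal so that the resulting load $\mathbf y$ costs no more than $\mathbf x$ and exceeds it by at most $CD$ on each arc.

Without costs, $C=1$ is possible [4]. With costs it is not [11], and no finite $C$ is known to work for all instances. Three upper bounds are closest to our work.

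- Nikolenko [10] covers the demand values by divisibility chains and pays the largest value of each chain. This gives $C\le\kappa_{\rm div}$, where $\kappa_{\rm div}D$ is the least total payment. In particular, $C<2m$ if every dyadic band contains at most $m$ values.
- Kumar and Swamy [7] prove $C=O(\log k)$ for all instances.
- Traub, Vargas Koch, and Zenklusen [14] prove $C\le2$ for planar graphs.

The two bounds that are independent of $k$ have rigid hypotheses. An arbitrarily small perturbation of equal demands can raise $\kappa_{\rm div}$ from $1$ to nearly $k$. Rounding the demands back costs an additional error of up to $\delta kD$ for a relative perturbation $\delta$, so this repair gives a constant only for $\delta=O(1/k)$. On the graph side, to our knowledge, no constant was known even for the torus.

**The unifying idea of this work.** We use the exact-mean framework of [10], but allow the intermediate laws to leave some terminals fractional. Each step fixes paths for some terminals, keeps the mean, and pays a radius. The bound $O(\log k)D$ corresponds to removing a constant fraction of the fractional terminals per payment of $O(D)$. We give two ways to remove many more.

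1. *Round at growing scales.* If the demands have relative spread $\delta$, one integral rounding leaves only a $\delta$-fraction of each demand misplaced. A quarter of the terminals can then be fixed for a payment of $O(\delta D)$, after which the misplaced fraction triples. The first $\log_3(1/\delta)$ such steps cost $O(D)$ together.
2. *Sweep the regions of a drawing.* We draw a path decomposition on the surface without crossings and push flow around a shrinking set of regions. Each push deletes a path, and the total error is at most $D$. By Euler's formula, at most $2\gamma$ terminals remain fractional.

**Our contributions.** All bounds below are two-sided and exact-mean, and all graphs are acyclic. Write $h(\delta)=\lfloor\log_3(1/\delta)\rfloor$.

1. **Nearly equal demands.** If all demands lie in $[(1-\delta)u,u]$ with $0<\delta\le1/3$, then radius $(6+9\ln k/h(\delta))u$ suffices (Theorem 4.1).

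2. **Reduction on surfaces.** On a surface of Euler genus $\gamma$, a payment of $2D$ fixes all but $2\gamma$ terminals, whatever the demands (Theorem 5.1).

3. **The combined bound.** Suppose the terminals are partitioned into blocks $B$ with demands in $[(1-\delta_B)u_B,u_B]$, where $0<\delta_B\le 1/3$. Then radius
$$
2D+\sum_B u_B\Big(6+\frac{9\ln\Lambda}{h(\delta_B)}\Big),\qquad \Lambda=\max\{1,\min\{k,2\gamma\}\},
$$
suffices (Theorem 6.1). Table 1 lists consequences.

| Hypothesis | Earlier bound on $C$ | New bound on $C$ | Where |
|---|---|---|---|
| Euler genus $\gamma\ge1$, any demands | $O(\log k)$ | $20+27\ln\min\{k,2\gamma\}$ | Cor. 6.2 |
| orientable surface with $g\ge1$ handles, any demands | $O(\log k)$ | $2+2g$ | Cor. 5.5 |
| demands in $[(1-\delta)D,D]$, $\delta\le 1/3$ | $O(\min\{\log k,1+\delta k\})$ | $O(1+\log k/\log(1/\delta))$ | Thm. 4.1 |
| demands within relative error $k^{-\alpha}$ of $m$ values per dyadic band, fixed $0<\alpha<1$ | $O(\log k)$ | $O(m/\alpha)$ | Cor. 6.3 |

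Table 1: Bounds on the cost-preserving constant. The last two rows hold in every acyclic digraph.

When the genus is polynomial in $k$ and the demands are spread throughout a band, our bound is of order $\log k$, as in [7]. For exact divisibility chains, the numerical constants of [10] are better than ours.

Section 2 discusses earlier work, and Section 3 collects the tools. Section 4 treats nearly equal demands, and Section 5 treats surfaces. Section 6 combines the two, and Section 7 lists open problems.

## 2 Related work

**Congestion without costs.** The additive bound $D$ is due to Dinitz, Garg, and Goemans [4]. Morell and Skutella [9] conjectured a two-sided version and proved it, with costs, for divisibility chains. Bérczi, Liu, Reis, and Tarnawski [2] disproved the conjecture in general.

**Costs.** Skutella [12] preserves cost by rounding demands down, at the price of a multiplicative increase in load. Swamy, Traub, Vargas Koch, and Zenklusen [13] convert two-sided rounding into cost-preserving rounding with twice the error. Lemma 3.4 is a form of their result.

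Kumar and Swamy [7] obtain cost preservation with two-sided error $O(\log k)D$, and they report concurrent work of Garg et al. with the same error bound. For constant $\delta$, Theorem 4.1 only recovers this order. What is new is the dependence on $\delta$.

Our Lemma 4.2 rounds an equal part of every demand and leaves the rest fractional. This is also the first step of the 2-splittable construction in [7]. Rounding at geometrically increasing scales is a classical device [8, 12].

**Graph-structured positive results.** Radius $D$ is known for series-parallel digraphs [1], and radius $2D$ for planar ones [14]. We take the non-crossing path decomposition from [14]. That paper then solves an interval discrepancy problem on the cyclic order of the paths at the source, using consequences of planarity that fail on other surfaces. We work instead with potentials on regions, a standard representation of planar circulations (see [5]). Uncrossing has also been used for multicommodity flows in the plane [3] and on surfaces [6], with multiplicative guarantees.

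**Lower bounds.** Rybin [11] refuted Goemans' conjecture that $C=1$ suffices with costs. Nikolenko [10] reports lower bounds of $1.2826$ in general and $1.1735$ for planar graphs.

## 3 Preliminaries

### 3.1 Setting

Throughout, $G=(V,A)$ is a finite acyclic digraph. The terminals are distinct sinks different from $s$. This can be arranged by adding pendant arcs, which does not affect embeddability. We identify a path with its incidence vector. Inequalities between vectors are componentwise.

The *excess* $\operatorname{ex}_{\mathbf f}(v)$ of $\mathbf f\in\mathbb R^A$ at $v$ is its inflow minus its outflow. Let $I$ be a set of terminal indices.

- A vector $\mathbf x\ge\mathbf 0$ is *feasible for $I$* if its excess is $d_i$ at $t_i$ for $i\in I$, and zero at every other vertex except $s$.
- A *unit flow for $I$* is an integral nonnegative vector satisfying the same conditions with every $d_i$ replaced by $1$.

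By acyclicity, a nonnegative vector with nonnegative excess outside $s$ is a nonnegative combination of paths from $s$ to the vertices of positive excess. If the vector is integral, the coefficients can be taken integral. In particular, a feasible flow can be split along any partition of its terminals.

**Definition 3.1** (exact-mean reduction). *Let $\mathbf x$ be feasible for $I$. A* reduction of radius $\rho$ *of $\mathbf x$ is a finitely supported random choice of*

- *a set $J\subseteq I$ of* open *terminals,*
- *an $s$–$t_i$ path $P_i$ for each $i\in I\setminus J$, and*
- *a* residual flow *$\mathbf z$ that is feasible for $J$,*

*such that $\mathbf X=\mathbf z+\sum_{i\in I\setminus J}d_iP_i$ satisfies*
$$
\mathbb E\,\mathbf X=\mathbf x,\qquad \|\mathbf X-\mathbf x\|_\infty\le\rho\quad\text{in every atom.}
$$
*If $J$ is always empty, we call it a* decomposition of radius $\rho$.

Since $\mathbf X\ge\mathbf 0$ has mean $\mathbf x$, every atom is supported in $\operatorname{supp}(\mathbf x)$. A decomposition is therefore exactly a two-sided exact-mean decomposition in the sense of [10]. For every cost vector $\mathbf c$, even a signed one, some atom $\mathbf y$ satisfies $\mathbf c^{\mathsf T}\mathbf y\le\mathbf c^{\mathsf T}\mathbf x$.

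### 3.2 Two primitives

**Lemma 3.2** (composition).

1. *Suppose $\mathbf x$ has a reduction of radius $\rho$, and each of its residual flows has a reduction of radius $\rho'$. Performing them in succession gives a reduction of $\mathbf x$ of radius $\rho+\rho'$.*
2. *Suppose $\mathbf x=\sum_B\mathbf x^B$ along a partition of the terminals, and each $\mathbf x^B$ has a decomposition of radius $\rho_B$. Then $\mathbf x$ has a decomposition of radius $\sum_B\rho_B$.*

*Proof.* For (1), use iterated expectation and the triangle inequality. For (2), which is [10, Theorem 4.1], sample the blocks independently and add the results. □

**Lemma 3.3** (flow integrality). *Let $\mathbf f$ be a real vector on the arcs of any finite digraph, with integral excess at every vertex. There is a random integral vector $\mathbf F$ with the same excesses such that $\mathbb E\,\mathbf F=\mathbf f$ and $\lfloor\mathbf f\rfloor\le\mathbf F\le\lceil\mathbf f\rceil$.*

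*Proof.* The vectors with these excesses and bounds form a polytope containing $\mathbf f$. Its vertices are integral, because the incidence matrix of a digraph is totally unimodular. □

### 3.3 The box transfer

We need the transfer principle of [13] for roundings whose output may still be fractional, so we include its proof.

**Lemma 3.4** (box transfer). *Let $\mathbf x$ be feasible and $\rho\ge0$. Suppose that every feasible $\mathbf p$ with $\operatorname{supp}(\mathbf p)\subseteq\operatorname{supp}(\mathbf x)$ is assigned a feasible flow $\mathbf q(\mathbf p)$ with*
$$
\operatorname{supp}(\mathbf q(\mathbf p))\subseteq\operatorname{supp}(\mathbf p),\qquad \|\mathbf q(\mathbf p)-\mathbf p\|_\infty\le\rho .
$$
*Then $\mathbf x$ is a convex combination of finitely many flows $\mathbf q(\mathbf p)$, each satisfying $\|\mathbf q(\mathbf p)-\mathbf x\|_\infty\le2\rho$.*

*Proof.* Let $\mathcal B$ be the polytope of feasible flows $\mathbf p$ supported in $\operatorname{supp}(\mathbf x)$ with $\|\mathbf p-\mathbf x\|_\infty\le\rho$. Let $\mathcal Q$ be the finite set of flows $\mathbf q(\mathbf p)$ with $\mathbf p$ a vertex of $\mathcal B$. Every member of $\mathcal Q$ is within $2\rho$ of $\mathbf x$.

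Given $\mathbf c\in\mathbb R^A$, choose a vertex $\mathbf p$ minimizing $\mathbf c^{\mathsf T}\mathbf p$ over $\mathcal B$, and put $\mathbf q=\mathbf q(\mathbf p)$. For small $\eta>0$, the vector $\mathbf p'=\mathbf p+\eta(\mathbf x-\mathbf q)$ is nonnegative, since $\operatorname{supp}(\mathbf q)\subseteq\operatorname{supp}(\mathbf p)$. It has the required excesses and support, and
$$
\mathbf p'-\mathbf x=(1-\eta)(\mathbf p-\mathbf x)+\eta(\mathbf p-\mathbf q).
$$
Thus $\mathbf p'\in\mathcal B$, and minimality gives $\mathbf c^{\mathsf T}\mathbf q\le\mathbf c^{\mathsf T}\mathbf x$. No hyperplane strictly separates $\mathbf x$ from $\mathcal Q$, so $\mathbf x\in\operatorname{conv}\mathcal Q$. □

## 4 Nearly equal demands: rounding at growing scales

**Theorem 4.1** (one cluster). *Let $0<\delta\le1/3$, and suppose all $k\ge1$ demands lie in $[(1-\delta)u,u]$. Then every feasible flow has a decomposition of radius*
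$$
\Big(6+\frac{9\ln k}{h(\delta)}\Big)u,\qquad h(\delta)=\lfloor\log_3(1/\delta)\rfloor .
$$

In this section we scale so that $u=1$, and we write $\nu_i=1-d_i\in[0,\delta]$. A flow $\mathbf x$ feasible for $I$ is *$\varepsilon$-aligned* if $\mathbf x\ge(1-\varepsilon)\mathbf N$ for some unit flow $\mathbf N$ for $I$.

### 4.1 Alignment and spare paths

**Lemma 4.2** (initial alignment). *Every feasible flow has a reduction of radius $1$ whose residual flow is always $\delta$-aligned.*

*Proof.* Write $\mathbf x=\sum_i\mathbf x_i$, where $\mathbf x_i$ serves terminal $i$, and put $\bar{\mathbf N}=\sum_i\mathbf x_i/d_i$. Then $\mathbf x\ge(1-\delta)\bar{\mathbf N}$. Lemma 3.3 rounds $\bar{\mathbf N}$ to a random unit flow $\mathbf N$. Leave all terminals open and take
$$
\mathbf z=\mathbf x+(1-\delta)(\mathbf N-\bar{\mathbf N})\ \ge\ (1-\delta)\mathbf N .
$$
This flow is feasible, has mean $\mathbf x$, and differs from $\mathbf x$ by at most $1$ on every arc. □

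**Lemma 4.3** (spare paths). *Let $\mathbf N$ be a unit flow for $I$, where $|I|=k$. There are a partition $I=S\cup K$ with $|K|\ge\lfloor k/2\rfloor$ and a representation $\mathbf N=\sum_{i\in I}P_i$ by $s$–$t_i$ paths with the following property: every vertex $v\ne s$ that lies on at least two of the paths lies on some $P_j$ with $j\in S$.*

*Proof.* Let $n(v)$ be the inflow of $\mathbf N$ at $v$. Replace each vertex $v\ne s$ by an arc $v^-v^+$, with the incoming arcs attached to $v^-$ and the outgoing arcs attached to $v^+$. Add a vertex $t^*$, arcs $t_i^+t^*$ for $i\in I$, and an arc $t^*s$. Then $\mathbf N$ extends to an integral circulation with value $n(v)$ on $v^-v^+$ and value $k$ on $t^*s$.

Apply Lemma 3.3 to half of this circulation and take any atom. On $G$ it is a unit flow $\mathbf N^S\le\lceil\mathbf N/2\rceil\le\mathbf N$ for a set $S$ with $|S|\le\lceil k/2\rceil$. Its inflow at $v$ is at least $\lfloor n(v)/2\rfloor$, which is positive when $n(v)\ge2$. Now decompose $\mathbf N^S$ and $\mathbf N-\mathbf N^S$ into paths separately. □

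### 4.2 One step at scale $\varepsilon$

Rounding an aggregate flow changes which terminal uses which path. With unequal demands, this is the labelled-marginal obstruction of [10, Proposition 5.1].

We avoid it by reserving a full unit of flow on the shared part of every path that we fix, so that any terminal can use that part. A surplus $\nu_i$ then appears where the path becomes private. The spare paths collect these surpluses into exact multiples of the rounding unit.

**Lemma 4.4** (scale step). *Let $\delta\le\varepsilon\le1/3$, and let $\mathbf x$ be an $\varepsilon$-aligned flow for $k$ terminals. Then $\mathbf x$ has a reduction of radius $3\varepsilon$ in which every atom has at most $k-\lfloor k/4\rfloor$ open terminals and a $3\varepsilon$-aligned residual flow.*

*Proof.* Let $\mathbf x\ge(1-\varepsilon)\mathbf N$, and take $S$, $K$ and the paths $P_i$ from Lemma 4.3. Call the paths indexed by $S$ *spare*, and let $\mathbf N^S$ be their sum.

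*Step 1: trunks and tails.* For $i\in K$, the *anchor* $v_i$ is the last vertex of $P_i$ that equals $s$ or lies on a spare path. Terminals are distinct sinks, so no anchor is a terminal.

Cut $P_i$ at $v_i$ into a *trunk* from $s$ to $v_i$, possibly empty, and a *tail* $Q_i$ from $v_i$ to $t_i$. Let $\mathbf R$ be the sum of the trunks, so that
$$
\mathbf N=\mathbf N^S+\mathbf R+\sum_{i\in K}Q_i .
$$
By Lemma 4.3, a vertex of $P_i$ after $v_i$ lies on no other path. Hence the tails are arc-disjoint from one another and from $\operatorname{supp}(\mathbf R)$.

The vector $\mathbf x-(1-\varepsilon)\mathbf N$ is nonnegative. Its excess is $\varepsilon-\nu_i\ge0$ at each served terminal $t_i$, and zero at all other vertices except $s$. Split it as $\mathbf r^S+\mathbf r^K$, where the two parts are nonnegative and serve $S$ and $K$ respectively.

*Step 2: collecting the surpluses.* For $v\ne s$, put
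$$
\nu(v)=\sum_{i\in K:\,v_i=v}\nu_i .
$$
Assign each anchor other than $s$ to one spare path through it.

For $j\in S$, define a vector $\mathbf g^j$ supported on $P_j$ as follows. For an arc $a\in P_j$, add up $\nu(v)$ over the anchors assigned to $P_j$ that lie at or after the head of $a$. Let $g^j_a\in[0,2\varepsilon)$ be the residue of this sum modulo $2\varepsilon$. Then $\mathbf g=\sum_{j\in S}\mathbf g^j$ satisfies
$$
\mathbf 0\le\mathbf g\le2\varepsilon\mathbf N^S,\qquad \operatorname{ex}_{\mathbf g}(v)\equiv\nu(v)\pmod{2\varepsilon}\quad(v\ne s),
$$
and its excess at every terminal is zero. Define
$$
\boldsymbol\sigma=\mathbf r^K+\sum_{i\in K}\nu_iQ_i+\mathbf g,\qquad
\mathbf z_0=(1-\varepsilon)\mathbf N^S+\mathbf r^S-\mathbf g .
$$
We have $\boldsymbol\sigma\ge\mathbf 0$ and $\mathbf z_0\ge(1-3\varepsilon)\mathbf N^S$. Since $d_i+\nu_i=1$,
$$
\mathbf x=\mathbf z_0+(1-\varepsilon)\mathbf R+\sum_{i\in K}(d_i-\varepsilon)Q_i+\boldsymbol\sigma. \tag{1}
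$$
The excess of $\boldsymbol\sigma$ is exactly $\varepsilon$ at $t_i$ for $i\in K$. At any other vertex $v\ne s$ it equals $\operatorname{ex}_{\mathbf g}(v)-\nu(v)$, which is an integer multiple of $2\varepsilon$.

*Step 3: joint rounding.* Take a copy $G'$ of $G$ and a disjoint copy $G''$ with all arcs reversed. Assign arc values as follows:

- $\boldsymbol\sigma/(2\varepsilon)$ on $G'$;
- $\mathbf R/2$ on $G''$;
- $1/2$ on a new arc $t_i'v_i''$ for each $i\in K$;
- $|K|/2$ on a new arc $s''s'$.

Every vertex of $G''$ has excess zero, and so does $t_i'$ for $i\in K$. By Step 2, the other vertices of $G'$ apart from $s'$ have integral excess. The excess at $s'$ is then integral too, because all excesses sum to zero.

Apply Lemma 3.3. Denote the rounded values by $\tilde{\boldsymbol\sigma}/(2\varepsilon)$ on $G'$, by $\tilde{\mathbf R}$ on $G''$, and by $\lambda_i\in\{0,1\}$ on $t_i'v_i''$. The rounding bounds give
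$$
\tilde{\boldsymbol\sigma}\ge\mathbf 0,\qquad \|\tilde{\boldsymbol\sigma}-\boldsymbol\sigma\|_\infty\le2\varepsilon,\qquad
\mathbf 0\le\tilde{\mathbf R}\le\mathbf R,\qquad \|\mathbf R-2\tilde{\mathbf R}\|_\infty\le1. \tag{2}
$$
Read as vectors on $G$, they satisfy
$$
\operatorname{ex}_{\tilde{\mathbf R}}(v)=\sum_{i\in K:\,v_i=v}\lambda_i\quad(v\neq s),\qquad
\operatorname{ex}_{\tilde{\boldsymbol\sigma}}(t_i)=2\varepsilon\lambda_i\quad(i\in K). \tag{3}
$$
At all remaining vertices other than $s$, the vectors $\tilde{\boldsymbol\sigma}$ and $\boldsymbol\sigma$ have equal excess. Conservation in $G''$ shows that the rounded value on $s''s'$ is $\sum_i\lambda_i$. Hence $\sum_i\lambda_i\le\lceil|K|/2\rceil$.

Set
$$
\mathbf X=\mathbf z_0+\mathbf R-2\varepsilon\tilde{\mathbf R}+\sum_{i\in K}(d_i-2\varepsilon\lambda_i)Q_i+\tilde{\boldsymbol\sigma}.
$$
Subtracting (1) gives
$$
\mathbf X-\mathbf x=\varepsilon(\mathbf R-2\tilde{\mathbf R})+\varepsilon\sum_{i\in K}(1-2\lambda_i)Q_i+(\tilde{\boldsymbol\sigma}-\boldsymbol\sigma). \tag{4}
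$$
All three terms have mean zero. The first two have disjoint supports and are bounded by $\varepsilon$, so (2) gives $\|\mathbf X-\mathbf x\|_\infty\le3\varepsilon$.

By (3), the excesses of the first two terms cancel at every anchor other than $s$. The excesses of the last two terms cancel at every $t_i$ with $i\in K$. No term has nonzero excess at any further vertex except possibly $s$. Therefore $\mathbf X$ has the same excesses as $\mathbf x$.

*Step 4: fixing paths.* Let $K_0=\{i\in K:\lambda_i=0\}$ and $K_1=K\setminus K_0$. Then
$$
|K_0|\ge\lfloor|K|/2\rfloor\ge\lfloor k/4\rfloor .
$$
By (2) and (3), the integral vector $\mathbf R-\tilde{\mathbf R}$ is a sum of paths $R_i'$ from $s$ to $v_i$, one for each $i\in K_0$. Route terminal $i\in K_0$ on $R_i'+Q_i$, which is a path because $G$ is acyclic. Leave $S\cup K_1$ open.

The residual vector is
$$
\begin{aligned}
\mathbf z&=\mathbf X-\sum_{i\in K_0}d_i(R_i'+Q_i)\\
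&=\mathbf z_0+(1-2\varepsilon)\tilde{\mathbf R}+\sum_{i\in K_1}(d_i-2\varepsilon)Q_i+\tilde{\boldsymbol\sigma}+\sum_{i\in K_0}\nu_iR_i' .
\end{aligned}
$$
Using $d_i\ge1-\varepsilon$ and $\varepsilon\le1/3$, we obtain
$$
\mathbf z\ \ge\ (1-3\varepsilon)\Big(\mathbf N^S+\tilde{\mathbf R}+\sum_{i\in K_1}Q_i\Big)\ \ge\ \mathbf 0 .
$$
By (3), the vector in parentheses is a unit flow for $S\cup K_1$. Thus $\mathbf z$ is feasible for the open terminals and $3\varepsilon$-aligned. □

To illustrate Step 2, let $2\varepsilon=0.2$, and let a spare path meet three assigned anchors with surpluses $0.07$, $0.08$, $0.09$, in this order. The arcs entering them receive $0.04$, $0.17$, $0.09$. The resulting excesses are $0.07-0.2$, $0.08$, $0.09$. However many anchors the path meets, it gives up less than $0.2$ on each arc.

### 4.3 Proof of Theorem 4.1

Put $h=h(\delta)\ge1$. A *phase* applies Lemma 4.2 and then applies Lemma 4.4 with
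$$
\varepsilon=\delta,\ 3\delta,\ \dots,\ 3^{h-1}\delta .
$$
All these values are at most $1/3$, because $3^h\delta\le1$. By Lemma 3.2(1), a phase is a reduction of radius at most
$$
1+\sum_{j=1}^h3^j\delta\le\frac52 .
$$

If $n$ terminals are open before a scale step, then the number open after it is at most
$$
n-\lfloor n/4\rfloor\le3+\tfrac34(n-3).
$$
After $p=\lceil\ln k/(h\ln\frac43)\rceil$ phases, the number of open terminals is therefore at most $3+(3/4)^{hp}(k-3)<4$.

For each remaining terminal, choose a path from a path decomposition of the residual flow, with probability proportional to its weight. This keeps the mean and has radius at most $3$. The total radius is at most
$$
3+\frac52\,p\ \le\ \frac{11}2+\frac{5}{2\ln(4/3)}\cdot\frac{\ln k}{h}\ \le\ 6+\frac{9\ln k}{h}.\qquad\square
$$

## 5 Surfaces: sweeping the regions

A *surface* $\Sigma$ is a compact connected 2-manifold without boundary. Its Euler genus is $\gamma=2-\chi(\Sigma)$, so the sphere with $g$ handles has $\gamma=2g$. Put
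$$
e(\Sigma)=\begin{cases}\gamma&\text{if }\Sigma\text{ is orientable,}\\ 2\gamma&\text{otherwise.}\end{cases}
$$
The demands in this section are arbitrary.

**Theorem 5.1** (surface reduction). *Every feasible flow whose support embeds in $\Sigma$ has a reduction of radius $2D$ with at most $e(\Sigma)$ open terminals in every atom.*

### 5.1 Drawing the paths

Let $\mathbf p$ be feasible for $k\ge1$ terminals, and fix an embedding of its support in $\Sigma$. Thicken each vertex to a small disc and each arc to a narrow rectangular band.

The next lemma is the non-crossing decomposition of [14]. Its construction is local, so it works on any surface.

**Lemma 5.2** (non-crossing decomposition). *There is a finite family $\mathcal P$ of source–terminal paths, with repetitions allowed, and there are weights $w_P>0$ such that $\mathbf p=\sum_{P\in\mathcal P}w_PP$. Moreover, the paths can be drawn as simple curves that run lengthwise through the bands of their arcs and meet only at their endpoints.*

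*Proof.* From the centre of the disc of $s$, draw one curve of weight $p_a$ through each outgoing band $a$. Process the other nonterminal vertices in topological order.

At a vertex $v$, call an incoming curve *pending* if it has not been continued. Call an outgoing band $a$ *pending* if the curves in it have total weight less than $p_a$. By flow conservation, the total weight of the pending curves equals the total weight missing from the pending bands. We maintain a subdisc free of curves whose boundary contains the end of every pending curve and a free interval at the entrance of every pending band.

If anything is pending, then some pending curve and some pending band are consecutive on this boundary. If the curve is heavier than the weight missing from the band, replace it along its whole length by two close parallel curves of the same total weight. The one nearer to the band receives exactly the missing weight.

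Now join the curve next to the band to an interior point of the free interval, and continue it through the band. Everything still pending can be kept on one side of the new chord, so the invariant holds. The number of pending objects decreases, so the process ends.

Finally, join the curves entering each terminal disc to its centre. □

The curves form a connected graph $H$ embedded in $\Sigma$. Its vertices are $s,t_1,\dots,t_k$, and it has $\ell=|\mathcal P|$ edges. A *region* is a component of $\Sigma\setminus H$. Each curve has two sides, and each side lies in one region. The two sides may lie in the same region.

We use two standard facts. First, any two regions are joined by a sequence of regions in which consecutive members lie on the two sides of a curve. This holds because $\Sigma$ remains connected after the vertices of $H$ are removed.

Second, Euler's formula reads
$$
(k+1)-\ell+\sum_F\chi(F)=2-\gamma ,
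$$
where the sum is over the regions. A disc has $\chi(F)=1$, and any other region has $\chi(F)\le0$. So the number $f_0$ of disc regions satisfies
$$
f_0\ge\ell-k+1-\gamma. \tag{5}
$$

### 5.2 Boundaries of regions

Direct every curve from $s$ to its terminal. For an oriented region $F$, define $\partial F\in\mathbb Z^{\mathcal P}$ as follows. Each side of a curve $P$ that lies in $F$ contributes $+1$ to $\partial F(P)$ if the direction of $P$ agrees with the boundary orientation of $F$, and $-1$ otherwise.

A *corner* is a sector between consecutive curves at a terminal. A terminal of degree one has one corner, so there are $\ell$ corners in total. The two sides bounding a corner in $F$ contribute opposite signs. Hence
$$
\sum_{P\text{ ending at }t_i}\partial F(P)=0\qquad\text{for every terminal }i. \tag{6}
$$

A similar cancellation occurs in the band of an arc $a$. The gap between two consecutive curves is a rectangle contained in one region. If that region is oriented, the two sides facing the gap contribute opposite signs. Only the two outermost sides in the band remain. Therefore, for any set $U$ of oriented regions and any $\psi:U\to[-D/2,D/2]$,
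$$
\Big|\sum_{P\ni a}\ \sum_{F\in U}\psi(F)\,\partial F(P)\Big|\le D. \tag{7}
$$

Call a set $U$ of oriented regions *coherent* if, whenever both sides of a curve lie in regions of $U$, they contribute opposite signs. Every subset of a coherent set is coherent.

**Lemma 5.3** (many coherent regions). *There is a coherent set $U$ that omits at least one region and satisfies $|U|\ge\ell-k-e(\Sigma)$.*

*Proof.* If $\Sigma$ is orientable, give all regions the orientation of $\Sigma$ and omit one of them. The bound follows from (5).

Otherwise, form the bipartite multigraph whose nodes are the terminals and the $f\ge f_0$ regions, with one edge for each corner. The regions on the two sides of a curve both have a corner at its terminal, so this graph is connected. By (5), its cycle rank is
$$
\ell-(k+f)+1\le\gamma .
$$
Delete all regions that are not discs. Then, while a cycle remains, delete a region on a cycle. Each deletion of the second kind lowers the cycle rank, so at most $\gamma$ discs are deleted.

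What remains is a forest. Working outward from a root in each tree, orient the remaining regions and the terminal discs so that their orientations agree at every remaining corner. Suppose both sides of a curve lie in remaining regions. Near its terminal, both sides are then oriented like the terminal disc, so they contribute opposite signs. Thus the remaining regions are coherent.

If no region has been deleted, omit one. By (5), at least $f_0-\gamma-1\ge\ell-k-2\gamma$ regions are left. □

### 5.3 The sweep

**Lemma 5.4** (region sweep). *Let $\mathbf p$ be feasible for $k$ terminals, with support embedded in $\Sigma$. There is a feasible flow $\mathbf q$ such that $\operatorname{supp}(\mathbf q)\subseteq\operatorname{supp}(\mathbf p)$, $\|\mathbf q-\mathbf p\|_\infty\le D$, and $\mathbf q$ is a positive combination of at most $k+e(\Sigma)$ source–terminal paths.*

*Proof.* Start with the weights $\mathbf w$ of Lemma 5.2, the set $U=U_0$ of Lemma 5.3, and the level $\theta=0$. We maintain three invariants:

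- $\mathbf w\ge\mathbf 0$;
- the weights of the curves ending at $t_i$ sum to $d_i$;
- $|\theta|\le D/2$.

While $U\ne\varnothing$, put $\mathbf b=\sum_{F\in U}\partial F$. By coherence, $b_P=\pm1$ if exactly one side of $P$ lies in a region of $U$, and $b_P=0$ otherwise. Since $U$ is a nonempty proper subset of the regions, $\mathbf b\ne\mathbf 0$.

By (6), some terminal has curves $P^+$ and $P^-$ with $b_{P^+}=1$ and $b_{P^-}=-1$. Hence
$$
\{\tau\in\mathbb R:\mathbf w+\tau\mathbf b\ge\mathbf 0\}=[\tau^-,\tau^+]
$$
is an interval that contains $0$ and has length at most $w_{P^+}+w_{P^-}\le D$.

If $\theta+\tau^-\ge-D/2$, choose $\tau=\tau^-$. Otherwise choose $\tau=\tau^+$, in which case
$$
\theta\le\theta+\tau^+\le\theta+\tau^-+D<D/2 .
$$
In both cases $|\theta+\tau|\le D/2$. Replace $\mathbf w$ by $\mathbf w+\tau\mathbf b$ and $\theta$ by $\theta+\tau$. By (6), all three invariants are preserved.

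Because $\tau$ is an endpoint of the interval, some curve $P$ with $b_P\ne0$ now has weight zero. Exactly one side of $P$ lies in a region of $U$. Remove that region $F$ from $U$, and record $\psi(F)=\theta$. The drawing and its regions stay unchanged throughout.

From now on, no side of $P$ lies in a region of $U$. So the weight of $P$ remains zero, and $P$ is never selected again. After $|U_0|$ steps, at most $\ell-|U_0|\le k+e(\Sigma)$ curves have positive weight. Let $\mathbf q$ be the flow given by the final weights.

A region $F\in U_0$ takes part in every step up to and including the one that removes it. The step sizes over this period sum to $\psi(F)$. The total change of weights is therefore
$$
\sum_{F\in U_0}\psi(F)\,\partial F,\qquad |\psi(F)|\le D/2 .
$$
Now (7) gives $\|\mathbf q-\mathbf p\|_\infty\le D$. □

*Proof of Theorem 5.1.* Let $\mathbf x$ be the given flow. Lemma 5.4 applies to every feasible flow supported in $\operatorname{supp}(\mathbf x)$. By Lemma 3.4, $\mathbf x$ is a convex combination of feasible flows within distance $2D$ of it, each using at most $k+e(\Sigma)$ paths.

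In each of these flows, at most $e(\Sigma)$ terminals have more than one path. Leave those terminals open, and fix the unique path of every other terminal. □

**Corollary 5.5** (small genus). *Suppose the support of a feasible flow $\mathbf x$ embeds in $\Sigma$. Then some routing $\mathbf y$ in that support satisfies*
$$
\|\mathbf y-\mathbf x\|_\infty\le\big(1+e(\Sigma)/2\big)D ,
$$
*and $\mathbf x$ has a decomposition of radius $(2+e(\Sigma))D$.*

*Proof.* Apply Lemma 5.4, and let terminal $i$ have $r_i$ paths. Routing it on its heaviest path changes any arc load by at most
$$
(1-1/r_i)d_i\le(r_i-1)D/2 .
$$
Since $\sum_i(r_i-1)\le e(\Sigma)$, the first claim follows. It applies to every feasible flow supported in $\operatorname{supp}(\mathbf x)$, so Lemma 3.4 gives the second. □

On the sphere, this recovers both error bounds of [14]. On the torus and on the projective plane, it gives two-sided error $2D$ without costs and $4D$ with cost preservation.

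## 6 The combined bound

**Theorem 6.1** (clusters on a surface). *Let $\mathbf x$ be a feasible flow for $k$ terminals in an acyclic digraph, and let its support embed in a surface of Euler genus $\gamma$. Put $\Lambda=\max\{1,\min\{k,2\gamma\}\}$. Partition the terminals into blocks $B$ whose demands lie in $[(1-\delta_B)u_B,u_B]$, where $0<\delta_B\le1/3$. Then $\mathbf x$ has a decomposition of radius*
$$
\rho=2D+\sum_Bu_B\Big(6+\frac{9\ln\Lambda}{h(\delta_B)}\Big).
$$
*Consequently, for every $\mathbf c\in\mathbb R^A$, some unsplittable routing $\mathbf y$ satisfies $\mathbf c^{\mathsf T}\mathbf y\le\mathbf c^{\mathsf T}\mathbf x$ and $\|\mathbf y-\mathbf x\|_\infty\le\rho$.*

*Proof.* Theorem 5.1 gives a reduction of radius $2D$ whose open set $J$ has at most $\Lambda$ elements. In each atom, split the residual flow along the nonempty sets $B\cap J$, and apply Theorem 4.1 to each part. Both parts of Lemma 3.2 then give the stated radius. □

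Every finite graph embeds in some surface, so the theorem applies to every acyclic instance.

**Corollary 6.2** (arbitrary demands). *With $\Lambda$ as in Theorem 6.1, every feasible flow has a decomposition of radius $(20+27\ln\Lambda)D$.*

*Proof.* Use the blocks with demands in $((2/3)^{j+1}D,(2/3)^jD]$ for $j\ge0$. Take $u_B=(2/3)^jD$ and $\delta_B=1/3$. Then $h(\delta_B)=1$ and $\sum_Bu_B\le3D$. □

A *divisibility chain* is a finite set of positive numbers in which each larger member is an integer multiple of each smaller one.

**Corollary 6.3** (approximate demand arithmetic). *Let $0<\delta\le1/3$. Suppose there are reference values $\hat d_i$ with $(1-\delta)\hat d_i\le d_i\le\hat d_i$ for all $i$.*

1. *If the reference values are covered by divisibility chains whose maxima sum to $\kappa D$, then every feasible flow has a decomposition of radius*
$$
\Big(2+\kappa\Big(12+\frac{18\ln\Lambda}{h(\delta)}\Big)\Big)D .
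$$
2. *Suppose the reference values are at most $D$, and each band $(2^{-j-1}D,2^{-j}D]$ contains at most $m$ distinct ones. If $\delta\le\Lambda^{-\alpha}$ for some $\alpha>0$, and in particular if $\delta\le k^{-\alpha}$, then every feasible flow has a decomposition of radius*
$$
\big(2+m(12+40/\alpha)\big)D .
$$

*Proof.* Apply Theorem 6.1 with one block for each distinct reference value.

For (1), successive values in a chain differ by a factor of at least two. Hence $\sum_Bu_B\le2\kappa D$.

For (2), summing over the bands gives $\sum_Bu_B\le2mD$. Since $\lfloor t\rfloor\ge t/2$ for $t\ge1$, we have $h(\delta)\ge\ln(1/\delta)/(2\ln3)$. Therefore
$$
\frac{9\ln\Lambda}{h(\delta)}\le\frac{18\ln3}{\alpha}\le\frac{20}{\alpha}.\qquad\square
$$

Different blocks may use different spreads. For example, let all demands belong to $\{1+2^{-j}:j\ge1\}$. No two of these values divide one another, so $\kappa_{\rm div}$ can be of order $k$.

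Fix an integer $r\ge2$. Give each of the first $r$ values its own block, with an arbitrarily small spread. The other values form one block with $u_B=1+2^{-r}$ and $\delta_B=2^{-r}$. Theorem 6.1 gives radius $O(r+(\log k)/r)$. Choosing $r$ of order $\sqrt{\log k}$ yields $O(\sqrt{\log k})$ for this demand set in every acyclic digraph.

## 7 Discussion and open problems

Our results restrict the instances that could force an unbounded cost-preserving constant. By Corollary 6.2, an instance that needs a large constant $C$ has Euler genus $e^{\Omega(C)}$. By Theorem 4.1, if its demands have relative spread at most $\delta\le1/3$, it has at least $(1/\delta)^{\Omega(C)}$ terminals. We do not decide whether such instances exist, and the band-constant problem of [10] remains open.

**Open Problem 7.1** (narrow bands). *Theorem 4.1 gives a constant radius for spread $k^{-\alpha}$. Is the radius also constant for spread $1/\log k$? A constant for any one fixed positive spread would give a universal constant, by Lemma 3.2(2).*

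**Open Problem 7.2** (many clusters). *Theorem 6.1 pays separately for each cluster in a band. Can $m$ distinct values in one band be handled with radius $O(\log(2+m))D$, independently of $k$ and $\gamma$?*

**Open Problem 7.3** (excluded minors). *Is the cost-preserving constant finite on every proper minor-closed class? Graphs of bounded treewidth are a natural next case, since their genus is unbounded.*

## References

[1] M. M. Almoghrabi, M. Skutella, and P. Warode. Integer and unsplittable multiflows in series-parallel digraphs. arXiv:2412.05182, 2024.

[2] K. Bérczi, S. Liu, V. Reis, and J. Tarnawski. Weighted equitability and matroid-constrained discrepancy. arXiv:2608.13983, 2026.

[3] C. Chekuri, G. Naves, J. Poremba, and F. B. Shepherd. Uncrossed multiflows and applications to disjoint paths. arXiv:2511.00254, 2025.

[4] Y. Dinitz, N. Garg, and M. X. Goemans. On the single-source unsplittable flow problem. *Combinatorica*, 19(1):17–41, 1999.

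[5] R. Hassin. Maximum flow in $(s,t)$ planar networks. *Information Processing Letters*, 13(3):107, 1981.

[6] C.-C. Huang, M. Mari, C. Mathieu, and J. Vygen. Approximating maximum integral multiflows on bounded genus graphs. arXiv:2005.00575, 2020.

[7] N. Kumar and C. Swamy. Single-source minimum-cost unsplittable flow in general directed graphs. arXiv:2612.31717, 2026.

[8] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7(2):151–160, 1986.

[9] S. Morell and M. Skutella. Single source unsplittable flows with arc-wise lower and upper bounds. *Mathematical Programming*, 192(1–2):477–496, 2022.

[10] S. Nikolenko. Exact-mean decompositions for cost-preserving single-source unsplittable flows: demand scales and local interaction structure. Preprint, August 13, 2026.

[11] D. Rybin. A counterexample to Goemans' cost-preserving unsplittable flow conjecture. Announcement, July 22, 2026.

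[12] M. Skutella. Approximating the single source unsplittable min-cost flow problem. *Mathematical Programming*, 91(3):493–514, 2002.

[13] C. Swamy, V. Traub, L. Vargas Koch, and R. Zenklusen. Unsplittable cost flows from unweighted error-bounded variants. In *Symposium on Simplicity in Algorithms (SOSA)*, pages 512–523, 2026. arXiv:2510.21287.

[14] V. Traub, L. Vargas Koch, and R. Zenklusen. Single-source unsplittable flows in planar graphs. arXiv:2308.02651, 2023.
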